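# The Lasso, Parallel Coordinate Descent, and Circuit Depth: Conditional Optimality of Acceleration Without Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated methods halve the suboptimality of a lasso problem with condition number $\kappa$ in $O(\sqrt\kappa)$ parallel rounds. The matching lower bounds in the literature restrict how an algorithm may access the data. We ask whether an algorithm with unrestricted access can do better. We prove that any Boolean circuit of size $S$ and depth $D$ can be evaluated by halving the suboptimality of one sparse lasso problem, whose size is quasipolynomial in $S$ and whose condition number is $D^2(\log S)^{O(1)}$.

Now suppose that, for some $\alpha<1/2$, a polynomial-work algorithm performs this task on problems of size $N$ in parallel time $\kappa^\alpha(\log N)^{O(1)}$. We show that every circuit of size $S$ then has an equivalent circuit of depth $(\log S)^{O(\log\log S)}$. If the algorithm is uniform, exponential time is contained in quasipolynomial space. Barring such a collapse, the exponent $1/2$ is optimal among polynomial-work algorithms whose parallel time is polylogarithmic in the dimension. On sparse designs it is attained by a tuned and averaged form of Tibshirani's ADMM-based parallel coordinate descent.

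## 1 Introduction

Given a response $y\in\mathbb R^n$, predictors $X\in\mathbb R^{n\times p}$ and $\lambda\ge0$, the *lasso problem* is

$$
\min_{w\in\mathbb R^p}\;F(w)=\tfrac12\|y-Xw\|_2^2+\lambda\|w\|_1. \tag{1}
$$

Its dual is the *best approximation problem*

$$
\min_{u\in\mathbb R^n}\;\|y-u\|_2^2\quad\text{subject to}\quad u\in C=\{u:\|X^Tu\|_\infty\le\lambda\}. \tag{2}
$$

We write $\operatorname{gap}(w)=F(w)-\min F$, and $\kappa$ denotes an upper bound on the condition number of $X^TX$.

Coordinate descent on (1) is Dykstra's algorithm on (2). Tibshirani (2017) used this equivalence, and a further link to ADMM, to derive two parallel versions of coordinate descent. In his experiments the ADMM version improved considerably when its parameter was tuned. This raises a basic question: *how far can the parallel time for (1) and (2) be reduced, by these methods or by any others?*

One might expect the answer to be $\sqrt\kappa$, because of the classical lower bounds for first-order methods. Those bounds cannot settle the question. They hold already for $\lambda=0$, and least squares can be solved in polylogarithmic parallel time, whatever its condition number (Csanky, 1976; Berkowitz, 1984). Any obstruction has to come from the penalty, and it has to apply to an algorithm that sees all of $X$.

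We find such an obstruction. Our contributions are as follows.

1. In Section 3 we reduce the evaluation of a circuit of size $S$ and depth $D$ to a sparse lasso problem of quasipolynomial size, with $\kappa=D^2(\log S)^{O(1)}$. The problem needs to be solved only to constant relative accuracy. This result is unconditional.

2. In Section 4 we derive a dichotomy. Allow quasipolynomial work, and polylogarithmic dependence of parallel time on problem size. Then the infimum of the achievable exponents of $\kappa$ is either $1/2$ or $0$. It is $0$ exactly when all circuits can be sped up by an arbitrary power at quasipolynomial cost.

3. Also in Section 4, we show that a uniform polynomial-work algorithm with exponent below $1/2$ would give $\mathsf{EXP}\subseteq\mathsf{DSPACE}(n^{O(\log n)})$. On sparse designs, the exponent $1/2$ is attained by parallel-ADMM-CD with tuning and averaging.

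4. In Section 5 we carry these consequences over to (2), to nonnegative least squares, and to smooth unconstrained minimization.

## 2 Preliminaries and connections

**Parallel coordinate descent.** Split the columns of $X$ into blocks $X_1,\dots,X_d$. For $\rho>0$ and a positive definite matrix $M$, set $u^{(0)}=y$ and $w^{(-1)}=w^{(0)}=0$, and repeat for $t=1,2,\dots$:

$$
\begin{aligned}
u^{(t)}&=\frac{\rho u^{(t-1)}+y-X(2w^{(t-1)}-w^{(t-2)})}{1+\rho},\\
w^{(t)}&=\operatorname*{argmin}_w\;\lambda\|w\|_1-\langle u^{(t)},Xw\rangle+\frac1{2\rho}\|w-w^{(t-1)}\|_M^2,
\end{aligned} \tag{3}
$$

where $\|w\|_M^2=w^TMw$. When $M=d\cdot\operatorname{diag}(X_1^TX_1,\dots,X_d^TX_d)$, this is the *parallel-ADMM-CD* algorithm of Tibshirani (2017) with $\rho_i=\rho/d$. Taking also $\rho=1$ gives his *parallel-Dykstra-CD*. When $M=I$, it is the method of Chambolle and Pock (2011).

For other parallel coordinate methods, see Bradley et al. (2011) and Richtárik and Takáč (2016). Cheung, Cole and Tao (2018) prove tight limits on the parallelism of one such method.

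**Parallel time.** We model a parallel algorithm by Boolean circuits with gates of fan-in two. The *size*, which counts inputs and gates, measures work. The *depth* measures parallel time. Circuits simulate the usual shared-memory parallel machines with polynomial overhead in work and polylogarithmic overhead in time (Stockmeyer and Vishkin, 1984). All logarithms are to base 2.

Let $N\ge4$ be a power of two and let $\kappa\le N$ be a positive integer. An instance of $\mathrm{Lasso}(N,\kappa)$ is a triple $(X,y,\lambda)$ with $n,p\le N$, whose entries are multiples of $1/N$ of magnitude at most $N$, and which satisfies

$$
\kappa^{-1}I\preceq X^TX\preceq I.
$$

The task is to output a rational vector $w$, written over a common denominator, such that

$$
\operatorname{gap}(w)\le\tfrac12\operatorname{gap}(0). \tag{4}
$$

We call the instance *sparse* if each row and each column of $X$ has at most $(\log N)^8$ nonzero entries.

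A *solver with exponent $\alpha$* is a family of circuits for this task, indexed by $(n,p,N,\kappa)$, of size $2^{(\log N)^{O(1)}}$ and depth $\kappa^\alpha(\log N)^{O(1)}$. It has *polynomial size* if its size is $N^{O(1)}$. It is *uniform* if its circuits can be printed using workspace $(\log N)^{O(1)}$.

**Oracle lower bounds.** The optimality of acceleration (Nesterov, 1983) is traditionally proved against a gradient oracle (Nemirovski and Yudin, 1983). Some versions allow many queries per round (Nemirovski, 1994; Diakonikolas and Guzmán, 2020), but the objective stays hidden from the algorithm. Recent work counts matrix-vector products, for linear systems (Dereziński, Epperly and Meyer, 2026) and for matrix games (Kornowski and Shamir, 2024; Karmarkar, O'Carroll and Sidford, 2026). None of these lower bounds applies to an algorithm that is handed the data.

**Circuits and interactive proofs.** Linear programming is $\mathsf P$-complete (Dobkin, Lipton and Reiss, 1979), as is the exact solution of Markov decision processes (Papadimitriou and Tsitsiklis, 1987). The usual encodings of gates are not robust. In a constraint such as $w_3\ge w_1+w_2-1$, errors in the two inputs add, so a violation of order $2^{-D}$ can change the output of a circuit of depth $D$.

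Interactive proofs supply robust encodings. We use the sum-check method (Lund et al., 1992) in the layer-by-layer form of Goldwasser, Kalai and Rothblum (2015). Fortnow and Lund (1993) gave small-space public-coin verifiers for all of $\mathsf P$, and such verifiers define Markov decision processes (Condon, 1989). These in turn have a linear programming formulation (Manne, 1960). To our knowledge, this line of work does not control the Euclidean condition number, which is our main concern.

We borrow two more ideas. Keeping redundant copies of a fragile signal and repeatedly restoring them goes back to von Neumann (1956). Applying a hypothetical solver to its own circuit is the device by which Harrow, Hassidim and Lloyd (2009) proved conditional optimality for quantum linear system solvers. Their theorem is the closest analogue of ours that we know.

## 3 Evaluating circuits with the lasso

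Our main result is the following reduction. All proofs are in the appendix.

**Theorem 1.** *Let $\mathcal C$ be a circuit with one output, size at most $S$ and depth at most $D$, where $S\ge4$ and $2\le D\le S$. There are positive integers $N,\kappa,K$ with*

$$
\kappa=O(D^2\log^{22}S),\qquad \log N=O(\log D\,\log S\,\log\log S),
$$

*and, for each input $x$, a sparse instance $(X,y(x),\lambda)$ of $\mathrm{Lasso}(N,\kappa)$, such that*

$$
\mathcal C(x)=1\implies\operatorname{gap}(0)\ge32K,\qquad
\mathcal C(x)=0\implies\operatorname{gap}(0)\le K.
$$

*Neither $X$ nor $\lambda$ depends on $x$. The map $x\mapsto y(x)$ has a circuit of size $N^{O(1)}$ and depth $O(\log S)$. All implied constants are absolute.*

In particular, any $w$ satisfying (4) reveals the output of the circuit:

$$
\mathcal C(x)=1\iff F(0)-F(w)>K. \tag{5}
$$

**Remark 1 (Where $D^2$ comes from).** We build a game of $H=D(\log S)^{O(1)}$ moves in which a player defends the claim $\mathcal C(x)=1$ against random challenges. The coefficients $w$ describe a flow of probability through the game, and the squared loss charges for violations of flow conservation.

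If the claim is true, honest play gives a conserved flow of squared norm about $H$. If it is false, the winning probabilities give a dual certificate of squared norm $O(H)$. A ridge term of order $H^{-2}$ keeps these two cases apart.

**Remark 2 (The main difficulty).** Ordinary sum-check over $H$ rounds uses a field with more than $H$ elements. The operator norm of the flow matrix grows as a power of the field size, so this would give $\kappa=D^{O(1)}$ with the wrong exponent.

We use a field of polylogarithmic size, over which a single false claim would not survive the whole game. We therefore carry $O(\log D)$ claims, challenge them one at a time, and mix them after each level of the circuit. Challenging one at a time keeps the operator norm small. Mixing keeps the *sum of squares* of the winning probabilities bounded over all possible lists of claims (Lemma A.2).

## 4 Parallel coordinate descent

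**An upper bound.** We first record what can be achieved. The argument is the ergodic analysis of Chambolle and Pock, combined with strong convexity.

**Theorem 2 (Adaptation of Chambolle and Pock, 2011).** *Suppose $X$ has full column rank and $X^TX\preceq M\preceq\rho^2X^TX$. For $T\ge8\rho$, the average of $w^{(1)},\dots,w^{(T)}$ in (3) satisfies (4). In particular:*

1. *Parallel-ADMM-CD with $\rho=\sqrt{d\kappa}$ and averaging achieves (4) in $\lceil8\sqrt{d\kappa}\,\rceil$ rounds.*
2. *$\mathrm{Lasso}(N,\kappa)$ has circuits of polynomial size and depth $O(\sqrt\kappa\log N)$.*

Suppose each row and column of $X$ has at most $s$ nonzero entries. Greedy coloring splits the columns into $d\le s^2$ blocks, within each of which the supports are disjoint. Then $M$ is diagonal, and the $w$-update is entrywise soft-thresholding. So on sparse instances, parallel-ADMM-CD needs $\sqrt\kappa(\log N)^{O(1)}$ of these simple rounds.

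**Optimality.** Theorem 1 turns depth $D$ into condition number about $D^2$. A solver with exponent $\alpha$ turns this back into depth about $D^{2\alpha}$. If $\alpha<1/2$, the round trip shortens the circuit, and it can be repeated.

**Theorem 3.** *The following are equivalent.*

*(a) For some $\alpha<1/2$, there is a solver with exponent $\alpha$ for sparse instances.*

*(b) For every $\beta>0$, each single-output circuit of size $S$ and depth $D$ has an equivalent circuit of size $2^{(\log S)^{O(1)}}$ and depth $D^\beta(\log S)^{O(1)}$, with constants independent of the circuit.*

*(c) For every $\alpha>0$, there is a solver with exponent $\alpha$ for all instances.*

*If (a) holds with a solver of polynomial size, then every circuit of size $S$ has an equivalent circuit of depth $(\log S)^{O(\log\log S)}$. If that solver is also uniform, then*

$$
\mathsf P\subseteq\mathsf{DSPACE}\big((\log n)^{O(\log\log n)}\big)
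\quad\text{and}\quad
\mathsf{EXP}\subseteq\mathsf{DSPACE}\big(n^{O(\log n)}\big),
$$

*where $n$ denotes input length.*

**Remark 3 (The hypothesis needed).** To exclude polynomial-size solvers with exponent below $1/2$, it is enough that some problem in $\mathsf P$ has no circuits of depth $n^{o(1)}$. Thus a coarse hypothesis yields a sharp exponent. For comparison, the classical depth reduction for general circuits reaches only $O(S/\log S)$ (Paterson and Valiant, 1976). Since (b) implies (c), ruling out (a) unconditionally would amount to proving a depth lower bound for general circuits.

**Remark 4 (Randomization).** The conclusions about circuits also follow from a randomized solver that succeeds with probability at least $1/2$. The test (5) never gives a false positive. Run $S+1$ independent copies and accept if any of them accepts. By a union bound over the at most $2^S$ inputs, some fixed choice of random bits works for all inputs. This is the argument of Adleman (1978).

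**Remark 5 (Without strong convexity).** For $\|X\|_{\rm op}\le1$, FISTA achieves $\operatorname{gap}(w)\le\epsilon\|\hat w\|_2^2$ in $O(\epsilon^{-1/2})$ rounds, where $\hat w$ solves (1) (Beck and Teboulle, 2009). On $\mathrm{Lasso}(N,\kappa)$ we have $\operatorname{gap}(0)\ge\|\hat w\|_2^2/(2\kappa)$, so $\epsilon=1/(4\kappa)$ gives (4). Achieving the same guarantee in depth $\epsilon^{-\alpha}(\log N)^{O(1)}$ and quasipolynomial size, with $\alpha<1/2$, would therefore imply (a). The faster rate of Ouyang (2026) is measured by the $\ell_1$ radius, and does not conflict with this.

## 5 Extensions and discussion

**Other problems.** The construction gives the same conclusions for three related tasks. We keep the conventions of Section 2 on dimensions, precision and sparsity.

**Theorem 4.** *Statement (b) of Theorem 3 follows from a solver with exponent $\alpha<1/2$ for any one of the following tasks on sparse instances.*

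1. *Achieve (4) for $\min_{w\ge0}\frac12\|y-Xw\|_2^2$, where $\kappa^{-1}I\preceq X^TX\preceq I$.*
2. *Estimate the distance from $y$ to the polyhedron $C$ in (2) within a factor of 2, under the same condition on $X$.*
3. *Given $A,c,\eta$ with $1+\|A\|_{\rm op}^2/\eta^2\le\kappa$, estimate within a factor of 2 the minimum of the 1-strongly convex, $\kappa$-smooth function*
$$
Q(u)=\tfrac12\|u\|_2^2+\tfrac1{2\eta^2}\|(c+A^Tu)_+\|_2^2.
$$

*The conclusions of Theorem 3 for polynomial-size solvers, and for uniform polynomial-size solvers, hold for these tasks as well.*

**Limitations and open questions.** Our reduction has quasipolynomial size, so it does not prove $\mathsf P$-completeness. It also leaves room for algorithms whose depth grows as a power of the dimension, such as interior point methods. A polynomial-size reduction with the same condition number would be of interest.

We have not addressed the factor $\log(1/\epsilon)$ in the cost of very accurate solutions. Nor do we know the right exponent when $\kappa$ is replaced by a condition number defined through the $\ell_1$ norm. The honest flows in our construction are spread over many coordinates, so that question seems to need a different encoding.

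# Appendix: Proofs

## A.1 An algebraic form of one circuit step

Put

$$
m=\lceil\log S\rceil\ge2,\qquad k=\lceil\log D\rceil+1,\qquad L=2m+1.
$$

Let $q$ be the least power of 4 with $q\ge2^{12}km^2$, and let $\mathbb F$ be the field with $q$ elements. A function $G:\{0,1\}^j\to\mathbb F$ has the multilinear extension

$$
\widehat G(a)=\sum_{z\in\{0,1\}^j}G(z)\chi_z(a),\qquad
\chi_z(a)=\prod_{i:z_i=1}a_i\prod_{i:z_i=0}(1-a_i).
$$

Index the nodes of $\mathcal C$ by $z\in\{0,1\}^m$, adding dummy nodes if necessary. Node $z$ has predecessors $\pi(z,0),\pi(z,1)$ and a gate $\phi_z:\{0,1\}^2\to\{0,1\}$. Input nodes and dummy nodes copy their own values.

Let $G_0$ equal $x$ on the input nodes and 0 elsewhere, and define

$$
G_\ell(z)=\phi_z\big(G_{\ell-1}(\pi(z,0)),\,G_{\ell-1}(\pi(z,1))\big).
$$

By induction on depth, $G_D(z^*)=\mathcal C(x)$ at the output node $z^*$.

The next lemma is a variant of the step used by Goldwasser, Kalai and Rothblum (2015).

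**Lemma A.1.** *Fix $\ell\ge1$ and $\gamma:\{0,1\}^m\to\mathbb F$. There are polynomials $P_j(r_1,\dots,r_j)$, $j=0,\dots,L$, of degree at most 3 in each variable, such that*

$$
P_0=\sum_z\gamma(z)G_\ell(z),\qquad P_L(r)=\widehat G_{\ell-1}(r_{m+2},\dots,r_L),
$$

$$
P_{j-1}(r_{<j})=\Psi_j\big(r_{<j};\,P_j(r_{<j},0),\,P_j(r_{<j},1)\big),\qquad j=1,\dots,L. \tag{A.1}
$$

*The maps $\Psi_j$ depend on $\gamma$ and the circuit, but not on $x$.*

*Proof.* Write $r=(z,b,a)\in\mathbb F^m\times\mathbb F\times\mathbb F^m$. Let $E(z,b,a)$ be the multilinear extension of $1\{a=\pi(z,b)\}$. Let $\Phi(z,g_0,g_1)$ be that of $\gamma(z)\phi_z(g_0,g_1)$. Set

$$
\Psi_j(r_{<j};g_0,g_1)=
\begin{cases}
E(r_{<L},0)\,g_0+E(r_{<L},1)\,g_1,&j=L,\\
\Phi(z,g_0,g_1),&j=m+1,\\
g_0+g_1,&\text{otherwise}.
\end{cases}
$$

Define $P_L$ as stated, and the other $P_j$ by (A.1).

For $m+1\le j<L$, the polynomial $P_j$ is the sum of $E(z,b,a)\widehat G_{\ell-1}(a)$ over Boolean values of $r_{j+1},\dots,r_L$. It thus has degree at most 2 in each variable. In particular,

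$$
P_{m+1}(z,b)=\sum_{a\in\{0,1\}^m}E(z,b,a)\,G_{\ell-1}(a).
$$

This is multilinear, and equals $G_{\ell-1}(\pi(z,b))$ at Boolean points.

Hence $P_m(z)=\Phi(z,P_{m+1}(z,0),P_{m+1}(z,1))$ has degree at most 3 in each variable, and equals $\gamma(z)G_\ell(z)$ at Boolean points. The remaining $P_j$ are partial sums of $P_m$ over Boolean values. $\square$

## A.2 The game

The game has stages $t=0,\dots,H$. A *state* at stage $t$ is any pair $s=(\omega,v)\in\Omega_t\times\mathbb F^k$. Here $\omega$ is a list of stored *coins* from $\mathbb F$, whose length depends only on $t$, and $v$ is a list of $k$ *claims*. Every new coin is uniform and independent of the past.

Along with the rules, we specify the *correct values* $\tau_t(\omega)\in\mathbb F^k$ of the claims. These depend on $x$, but the available actions and transition probabilities do not. Claim $i$ is *false* if $v_i\ne\tau_t(\omega)_i$.

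Play runs through phases $\ell=D,\dots,1$. At the start of phase $\ell$, the stored coins form points $a^1,\dots,a^k\in\mathbb F^m$, and the correct value of claim $i$ is $\widehat G_\ell(a^i)$. In phase $D$ no coins are stored initially, and we take every $a^i=z^*$. The initial state $s_0$ has all claims equal to 1.

Each phase consists of the following moves.

1. **Draw** ($k$ moves). Append coins $\theta_1,\dots,\theta_k$, one per move. Claims and correct values are unchanged.

2. **Mix** (one move). Identify $\mathbb F^k$, as a vector space over $\mathbb F$, with the field of order $q^k$. Let $\Theta\in\mathbb F^{k\times k}$ be the matrix of multiplication by $\theta$ if $\theta\ne0$, and the identity if $\theta=0$. Apply the invertible matrix $\Theta$ to both the claims and the correct values. The correct value of claim $i$ becomes
$$
\sum_z\gamma_i(z)G_\ell(z),\qquad\text{where }\gamma_i(z)=\sum_{i'}\Theta_{ii'}\chi_z(a^{i'}).
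$$
Let $P^i_j$ and $\Psi^i_j$ be given by Lemma A.1 for $\gamma_i$, so that this value is $P^i_0$.

3. **Query** ($kL$ moves). For $i=1,\dots,k$ in turn, make the following move for $j=1,\dots,L$. The player chooses a univariate polynomial $g$ of degree at most 3 with
$$
\Psi^i_j\big(r^i_{<j};g(0),g(1)\big)=v_i, \tag{A.2}
$$
and loses if there is none. A new coin $r^i_j$ is then appended, and $v_i$ is replaced by $g(r^i_j)$. Its correct value becomes $P^i_j(r^i_1,\dots,r^i_j)$. The other claims and their correct values are unchanged.

4. **Erase.** Delete, one per move, all coins except $r^i_{m+2},\dots,r^i_L$ for $i=1,\dots,k$. The surviving coins are the points $a^i$ of the next phase. Claims are unchanged. The correct values are now $\widehat G_{\ell-1}(a^i)$, which do not depend on the deleted coins.

The player wins if no claim is false at stage $H$. In a query move, the *actions* are the polynomials satisfying (A.2). In every other move there is exactly one action.

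A phase has at most $4km+4k+1\le7km$ moves, and at most $4km$ coins are stored at any time. We set

$$
K=H+2\le8kmD. \tag{A.3}
$$

If $\mathcal C(x)=1$, then $s_0$ has no false claim. The *honest* player always chooses $g=P^i_j(r^i_{<j},\cdot)$, which is allowed by (A.1). Under honest play, the state at stage $t$ is $(\omega,\tau_t(\omega))$ with $\omega$ uniform on $\Omega_t$, and the action is a function of $\omega$.

## A.3 A Euclidean bound on the winning probabilities

Let $V_H$ be the indicator of the winning states. For $t<H$, define

$$
V_t(s)=\max_g\sum_{s'}\Pr(s'\mid s,g)\,V_{t+1}(s'), \tag{A.4}
$$

where $g$ ranges over the actions at $s$, and an empty maximum is 0. Thus $V_t(s)\in[0,1]$ is the optimal probability of winning from $s$. Put $\nu_t=1/|\Omega_t|$.

**Lemma A.2.** *For every input $x$ and every stage $t$,*

$$
\nu_t\sum_{\omega\in\Omega_t}\sum_{v\in\mathbb F^k}V_t(\omega,v)^2\le2. \tag{A.5}
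$$

*If $\mathcal C(x)=0$, then $V_0(s_0)\le1/(32K)$.*

*Proof.* Let $\delta=(3L+1)/q\le8m/q$. The choice of $q$ gives

$$
2\delta\le\frac1{256km},\qquad 4q\delta^2\le\frac1{16k}. \tag{A.6}
$$

Say that a phase *ends cleanly* if play reaches its end with no false claim. The bounds below hold for any strategy, conditionally on the past.

*After the mix.* Suppose claim $i$ is false when it is queried. By (A.1) and (A.2), the chosen $g$ differs from $P^i_j(r^i_{<j},\cdot)$. The two polynomials agree at no more than 3 points, so the claim becomes correct with probability at most $3/q$. Over all its remaining queries in the phase, it becomes correct with probability at most $3L/q$.

The claims are queried one after another, and no other move after the mix affects whether a claim is false. By successive conditioning, from any state after the mix with $f$ false claims,

$$
\Pr(\text{the current phase ends cleanly})\le(3L/q)^f\le\delta^f. \tag{A.7}
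$$

*A whole phase.* Suppose a phase begins with error vector $e=v-\tau_t(\omega)\ne0$. Multiplication by $e$ is a bijection of the field of order $q^k$. Allowing for the case $\theta=0$, we get $\Pr(\Theta e=e')\le2q^{-k}$ for every $e'$. Writing $|e'|$ for the number of nonzero entries of $e'$, (A.7) gives

$$
\Pr(\text{the phase ends cleanly})
\le2q^{-k}\sum_{e'\in\mathbb F^k}(3L/q)^{|e'|}
\le2q^{-k}(1+3L)^k=2\delta^k. \tag{A.8}
$$

*The rest of the game.* If the player wins, then there is a first phase, current or later, that ends cleanly. If it is a later phase, it began with a false claim. Consider a stage after the mix, up to and including the end of that phase. For a state there with $f$ false claims, (A.7), (A.8) and $2D\le2^k$ give

$$
V_t(\omega,v)\le\delta^f+2D\delta^k\le2(2\delta)^f.
$$

For each $\omega$, at most $\binom kfq^f$ lists $v$ have exactly $f$ false claims. Using $V_t\le1$ for $f=0$, and then (A.6),

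$$
\sum_vV_t(\omega,v)^2
\le1+4\big[(1+4q\delta^2)^k-1\big]
\le1+4\big(\exp(1/16)-1\big)\le2.
$$

This proves (A.5) at these stages.

Every other stage is followed by zero or more draws and then a mix. Across a mix, the left side of (A.5) is unchanged, because $\Theta$ permutes the lists $v$. Before a draw, $V_t(\omega,v)$ is the average of $V_{t+1}$ over the new coin. By Jensen's inequality, the left side at stage $t$ is then at most that at stage $t+1$. So (A.5) holds at all stages.

Finally, if $\mathcal C(x)=0$, the first phase begins with false claims. By (A.8), (A.6) and (A.3),

$$
V_0(s_0)\le2D\delta^k\le(2\delta)^k\le\frac{2^{-(k-1)}}{256km}\le\frac1{256kmD}\le\frac1{32K}.\qquad\square
$$

## A.4 Proof of Theorem 1

**The flow matrix.** Define a matrix $A$ with one row for each stage and state $(t,s)$. It has three kinds of columns, and all unspecified entries are zero.

- The *source* column has entry $1$ in row $(0,s_0)$.
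- For each action $g$ at a state $s$ of stage $t<H$, an *action* column has entry $-1$ in row $(t,s)$, and entry $\Pr(s'\mid s,g)\sqrt{\nu_t/\nu_{t+1}}$ in each row $(t+1,s')$.
- For each state $s$ of stage $H$, a *terminal* column has entry $-1$ in row $(H,s)$.

The matrix $A$ does not depend on $x$. Let $c$ be the vector indexed by columns that equals $\sqrt{\nu_H}$ on the terminal columns of winning states, and 0 elsewhere.

Let $\eta$ be the power of two with $1/(16K)<\eta\le1/(8K)$. Before a final rescaling, our lasso problem is

$$
X=\begin{pmatrix}A\\ \eta I\end{pmatrix},\qquad
y=\begin{pmatrix}0\\ (c+\mathbf 1)/\eta\end{pmatrix},\qquad\lambda=1.
$$

Writing $w_-=\max(-w,0)$ entrywise and expanding the square,

$$
F(0)-F(w)=\langle c,w\rangle-2\|w_-\|_1-\tfrac12\|Aw\|_2^2-\tfrac{\eta^2}2\|w\|_2^2. \tag{A.9}
$$

**The case $\mathcal C(x)=1$.** Define $w^\circ\ge0$ as follows. It is 1 on the source column. It is $\sqrt{\nu_t}$ on each of the $|\Omega_t|$ action columns used by honest play at stage $t$. It is $\sqrt{\nu_H}$ on the winning terminal columns, and 0 elsewhere.

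Multiply row $(t,s)$ of $Aw^\circ$ by $\sqrt{\nu_t}$. The result is the probability that honest play enters $s$ at stage $t$, minus the probability that it leaves $s$ or terminates there. Therefore

$$
Aw^\circ=0,\qquad\langle c,w^\circ\rangle=1,\qquad\|w^\circ\|_2^2=H+2=K. \tag{A.10}
$$

Substituting $w=w^\circ/(\eta^2K)$ into (A.9) gives

$$
\operatorname{gap}(0)\ge\frac1{2\eta^2K}\ge32K.
$$

**The case $\mathcal C(x)=0$.** Define $u^\circ_{(t,s)}=\sqrt{\nu_t}\,V_t(s)$. The vector $c+A^Tu^\circ$ equals $V_0(s_0)$ on the source column and 0 on the terminal columns. On an action column it equals

$$
\sqrt{\nu_t}\Big(\sum_{s'}\Pr(s'\mid s,g)V_{t+1}(s')-V_t(s)\Big),
$$

which lies in $[-1,0]$ by (A.4). We may thus write

$$
c+A^Tu^\circ=\xi-\sigma, \tag{A.11}
$$

where $\xi\ge0$ is supported on the source column and $\sigma\in[0,1]^p$. By Lemma A.2, $\|u^\circ\|_2^2\le2(H+1)$ and $\|\xi\|_2\le1/(32K)\le\eta/2$.

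For every $w$ we have $-\langle\sigma,w\rangle\le\|w_-\|_1$. Hence (A.9) and (A.11) give

$$
\begin{aligned}
F(0)-F(w)
&\le-\langle u^\circ,Aw\rangle-\tfrac12\|Aw\|_2^2+\langle\xi,w\rangle-\tfrac{\eta^2}2\|w\|_2^2\\
&\le\tfrac12\|u^\circ\|_2^2+\frac{\|\xi\|_2^2}{2\eta^2}
\le H+1+\tfrac18\le K.
\end{aligned} \tag{A.12}
$$

**Sparsity and conditioning.** The positive entries of an action column equal $q^{-1/2}$ for a draw, query or erase move, and 1 for a mix. Each column of $A$ has at most $q+1$ nonzero entries.

A state has at most $q^4$ outgoing actions. It has one incoming action after a draw or mix, and $q$ after an erasure. After a query it has at most $q^3$. Indeed, the new state determines the old coins and the unchanged claims. It also fixes one value of $g$, and $g$ determines the old claim through (A.2). So each row has at most $2q^4$ nonzero entries.

The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. It follows that

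$$
\|A\|_{\rm op}^2\le2q^4(q+1)\le q^6-1,\qquad\eta^2I\preceq X^TX\preceq q^6I.
$$

Now divide $X$ and $\lambda$ by $q^3$. This only rescales $w$, and leaves $\operatorname{gap}(0)$ unchanged. The new matrix satisfies $\kappa^{-1}I\preceq X^TX\preceq I$ with

$$
\kappa=q^6/\eta^2\le256K^2q^6=O(D^2k^8m^{14})=O(D^2\log^{22}S).
$$

**Size and precision.** Take $N=q^{64km}$. Since $q=O(m^3)$, the quantity $\log N$ has the stated order. We have $K\le q^{k+1}$, and both dimensions of $X$ are at most $2Kq^{4km+k+4}\le N$. Also $\kappa\le N$.

The numbers $\sqrt q$, $\eta$ and $\sqrt{\nu_H}=q^{-km/2}$ are powers of two. All entries of $X,y,\lambda$ are therefore multiples of $1/N$ of magnitude at most $N$. Since $q<2^{14}km^2$ and $\log N\ge2^8km$, we have $2q^4\le(\log N)^8$, so the instance is sparse.

**Computing the response.** An entry of $y$ that depends on $x$ takes one of two fixed values, according to whether

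$$
v_i=\sum_zG_0(z)\chi_z(a^i)\quad\text{for all }i=1,\dots,k.
$$

Here $v$ and the points $a^i$ are fixed by the index of the entry. Because $\mathbb F$ has characteristic 2, this condition is a conjunction of $k\log q$ parity checks on $x$. It can be tested in depth $O(\log S)$, and all entries together need size $N^{O(1)}$. $\square$

## A.5 Proof of Theorem 2

Let

$$
\mathcal L(w,u)=\lambda\|w\|_1+\langle u,y-Xw\rangle-\tfrac12\|u\|_2^2.
$$

Then $F(w)=\max_u\mathcal L(w,u)$, with the maximum attained at $u=y-Xw$. Put $\Delta_t=w^{(t)}-w^{(t-1)}$.

In (3), the point $u^{(t)}$ maximizes $\mathcal L(w^{(t-1)}+\Delta_{t-1},u)-\frac\rho2\|u-u^{(t-1)}\|_2^2$. Adding the optimality inequalities for the two updates gives, for all $w$ and $u$,

$$
\begin{aligned}
\mathcal L(w^{(t)},u)-\mathcal L(w,u^{(t)})\le{}
&\tfrac\rho2\big(\|u-u^{(t-1)}\|_2^2-\|u-u^{(t)}\|_2^2-\|u^{(t)}-u^{(t-1)}\|_2^2\big)\\
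&+\tfrac1{2\rho}\big(\|w-w^{(t-1)}\|_M^2-\|w-w^{(t)}\|_M^2-\|\Delta_t\|_M^2\big)\\
&+\langle u-u^{(t)},X(\Delta_{t-1}-\Delta_t)\rangle.
\end{aligned} \tag{A.13}
$$

Define

$$
\mathcal E_t=\tfrac\rho2\|u-u^{(t)}\|_2^2+\tfrac1{2\rho}\|w-w^{(t)}\|_M^2+\tfrac1{2\rho}\|\Delta_t\|_M^2+\langle u-u^{(t)},X\Delta_t\rangle.
$$

Since $X^TX\preceq M$, we have $|\langle v,X\Delta\rangle|\le\frac\rho2\|v\|_2^2+\frac1{2\rho}\|\Delta\|_M^2$ for all $v,\Delta$. This shows that $\mathcal E_t\ge0$. Applied to $v=u^{(t-1)}-u^{(t)}$ and $\Delta=\Delta_{t-1}$, it also bounds the right side of (A.13) by $\mathcal E_{t-1}-\mathcal E_t$.

Sum over $t$, and let $\bar w$ be the average iterate. Convexity and $\mathcal L(w,u^{(t)})\le F(w)$ give $\mathcal L(\bar w,u)-F(w)\le\mathcal E_0/T$. Take $w=\hat w$ and $u=y-X\bar w$. Using $M\preceq\rho^2X^TX$, we obtain

$$
\operatorname{gap}(\bar w)\le\frac\rho{2T}\big(\|X\bar w\|_2^2+\|X\hat w\|_2^2\big).
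$$

Optimality of $\hat w$ implies $\|X(w-\hat w)\|_2^2\le2\operatorname{gap}(w)$ for every $w$. Hence $\|X\hat w\|_2^2\le2\operatorname{gap}(0)$ and $\|X\bar w\|_2^2\le4\operatorname{gap}(\bar w)+4\operatorname{gap}(0)$. Therefore

$$
\operatorname{gap}(\bar w)\le\frac\rho T\big(2\operatorname{gap}(\bar w)+3\operatorname{gap}(0)\big),
$$

and $T\ge8\rho$ gives (4).

For part 1, Cauchy–Schwarz gives $X^TX\preceq M$, and $M\preceq d\|X\|_{\rm op}^2I\preceq d\kappa X^TX$.

For part 2, take $M=I$, $\rho=\lceil\sqrt\kappa\,\rceil$ and $T=8\rho$. The $w$-update soft-thresholds $w^{(t-1)}+\rho X^Tu^{(t)}$ at level $\rho\lambda$. The iterates at step $t$ have common denominator $N((1+\rho)N^2)^t$ and numerators of $O(t\log N)$ bits, so they can be computed exactly. Multiplication, comparison and iterated addition of integers have circuits of polynomial size and logarithmic depth (Vollmer, 1999). Each iteration therefore has size $N^{O(1)}$ and depth $O(\log N)$. $\square$

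## A.6 Proof of Theorem 3

**One round trip.** Assume (a), with $0<\alpha<1/2$ without loss of generality. Given $\mathcal C$, build a circuit that computes $y(x)$, runs the solver with $X$ and $\lambda$ hard-wired, and performs the test (5) in exact integer arithmetic. The test has size polynomial, and depth logarithmic, in $N$ and the size of the solver.

By Theorem 1, the new circuit is equivalent to $\mathcal C$. For a constant $b$, its size and depth satisfy

$$
\log S'\le(\log S)^b,\qquad D'\le D^{2\alpha}(\log S)^b. \tag{A.14}
$$

When iterating, we may always replace a depth bound by its minimum with the size bound.

**The equivalence.** Repeat the round trip $j$ times, where $j$ is a constant with $(2\alpha)^j\le\beta$. By (A.14), the size stays quasipolynomial and the depth becomes $D^\beta(\log S)^{O(1)}$. Thus (a) implies (b).

Applying (b) to each output bit of the circuits in Theorem 2 gives (c). Clearly (c) implies (a).

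**Polynomial size.** If the solver has polynomial size, then $S'\le N^{O(1)}$. Start with $S_0=D_0=S$, treating each output bit separately. Let $S_j,D_j$ be the bounds after $j$ round trips, and put $\Lambda_j=\log S_j$. After enlarging $b$, Theorem 1 gives

$$
\Lambda_{j+1}\le b\,\Lambda_j\log D_j\,\log\Lambda_j,\qquad
\log D_{j+1}\le2\alpha\log D_j+b\log\Lambda_j.
$$

Set

$$
J=\left\lceil\frac{\log\Lambda_0}{\log(1/(2\alpha))}\right\rceil,\qquad
B=\frac{b(2J+1)\log\Lambda_0}{1-2\alpha}=O(\log^2\Lambda_0).
$$

For large $S$, we claim that for all $j\le J$,

$$
\Lambda_j\le\Lambda_0^{2j+1},\qquad\log D_j\le(2\alpha)^j\Lambda_0+B.
$$

Both bounds hold at $j=0$. Suppose they hold at some $j<J$. The second persists because $b\log\Lambda_j\le(1-2\alpha)B$. The first persists because

$$
\Lambda_{j+1}/\Lambda_j\le b(\Lambda_0+B)(2J+1)\log\Lambda_0\le\Lambda_0^2
$$

for large $\Lambda_0$. At $j=J$ we get $\log D_J\le1+B=O((\log\log S)^2)$, which is the stated depth.

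**Uniformity.** Each row and column of $A$ has a name of $O(\log N)$ bits. The two finite fields can be constructed by exhaustive search in space $(\log N)^{O(1)}$. Each entry of $A$, and each coefficient in the parity checks for $y$, is found by field arithmetic and sums over Boolean cubes of dimension $O(m)$. So if the solver is uniform, one round trip can be printed in space $(\log N)^{O(1)}$.

We compose the $J$ round trips by recomputing bits of intermediate circuits on demand. This takes space

$$
\sum_{j\le J}\Lambda_j^{O(1)}=(\log S)^{O(\log\log S)}.
$$

Evaluating the last circuit depth-first takes a further $O(D_J\Lambda_J)$ space, which is of the same order.

Every language in $\mathsf P$ has logspace-uniform circuits of polynomial size, so the first inclusion follows. For the second, pad the inputs of a language decidable in time $2^{n^a}$ to length $2^{n^a}$, and apply the first inclusion to the padded language, with the padding represented implicitly. The space used is $n^{O(\log n)}$. $\square$

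## A.7 Proof of Theorem 4

Use $A,c,\eta$ from Section A.4. It suffices to recover $\mathcal C(x)$ from each task by an arithmetic comparison, since the round trips of Section A.6 then apply unchanged.

For task 1, use the same $X$ with response $(0,c/\eta)$. Before rescaling, the decrease in the objective from 0 to any $w\ge0$ is the right side of (A.9). Since $w^\circ\ge0$, both bounds of Theorem 1 remain valid, and the test (5) applies.

For task 2, strong duality between (1) and (2) gives

$$
\min F=\tfrac12\|y\|_2^2-\tfrac12\operatorname{dist}(y,C)^2,
$$

so $\operatorname{dist}(y,C)^2=2\operatorname{gap}(0)$. The square of a factor-2 estimate of the distance is thus at least $16K$ if $\mathcal C(x)=1$, and at most $8K$ otherwise.

For task 3, note that $1+\|A\|_{\rm op}^2/\eta^2\le q^6/\eta^2=\kappa$. If $\mathcal C(x)=0$, then $0\le(c+A^Tu^\circ)_+\le\xi$ by (A.11), and the last line of (A.12) gives $Q(u^\circ)\le K$. If $\mathcal C(x)=1$, then (A.10) gives, for every $u$,

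$$
1=\langle c+A^Tu,w^\circ\rangle\le\sqrt K\,\|(c+A^Tu)_+\|_2.
$$

Hence $\min Q\ge1/(2\eta^2K)\ge32K$. A factor-2 estimate separates the two cases. $\square$
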